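# Variable Knots, Fixed Functionals and Metric Entropy for Convex Classes of Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Apart from sampling error, a variable knot method reconstructs a density from $\ell$ numbers which depend on it nonlinearly. We compare all continuous summaries of this kind with summaries by $\ell$ fixed linear functionals, on an arbitrary bounded convex class. Suppose that continuous summaries determine the members of the class to within $O(\ell^{-\alpha})$ in $L_q$. If $1\le q\le2$ and $\alpha>1/2$, fixed functionals attain the same rate. If $2<q\le\infty$ and $\alpha>1-1/q$, they lose at most a factor of order $\ell^{1/2-1/q}$. The factor and both thresholds are best possible. In any normed space, the error of the best continuous summary and the entropy numbers of the class have the same exponent of decay as soon as either exponent exceeds 1. No bound on the modulus of continuity is assumed.

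## 1. Introduction and Summary

This paper is concerned with how much can be gained by letting the knots of a density estimate depend on the distribution. Wahba [20] interpolated the sample c.d.f. by a cubic spline at $\ell$ order statistics and differentiated the result. She asked whether this is preferable to interpolation at equally spaced points, and suggested that variable knots might carry more information.

When the sample grows with $\ell$ fixed, her estimate becomes a function of $\ell$ population quantiles. For positive densities on $[0,1]$ these are continuous nonlinear functionals of the density. Values of the c.d.f. at fixed knots are linear functionals. We compare the two kinds of information in general.

Let $\mathcal F$ be a bounded convex subset of a real normed space $Y$. Classes defined by smoothness, monotonicity or a mixture representation are convex. Let $V_\ell$ be the accuracy to which the best $\ell$ continuous functionals determine a member of $\mathcal F$. Let $G_\ell\ge V_\ell$ be the same quantity for linear functionals, and let $e_\ell$ be the $\ell$th entropy number. Definitions are given in Section 2. For compact classes, $V_\ell$ is within a constant factor of the manifold width of DeVore, Howard and Micchelli [6]; see [11, Lemma 9]. That width is the usual benchmark for free knot splines, rational functions and neural networks with continuously selected parameters.

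The classical lower bound for $V_\ell$ is the Bernstein width, the radius of the largest $(\ell+1)$-dimensional ball in $\mathcal F$ [6]. Together with the inequalities of Krieg, Novak and Ullrich [9], it shows that $V_\ell=O(\ell^{-\alpha})$ implies $G_\ell=O(\ell^{1-\alpha})$ in Hilbert space, and $G_\ell=O(\ell^{3/2-\alpha})$ in general. Both exponents drop by $1/2$ for symmetric classes. See also [18], and see [10] for sequentially chosen linear functionals, which are a different kind of information. Bernstein widths can be of smaller order than $V_\ell$ even for Sobolev classes (Siegel [16]).

For general compact sets, $V_\ell$ does not control $e_\ell$. Cohen, DeVore, Petrova and Wojtaszczyk [4] restored such control by imposing Lipschitz bounds on the summary and on the reconstruction. They also obtained a converse in Hilbert space.

Our purpose is to show that convexity alone suffices above a critical rate. Put
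$$\theta(q)=\max\{0,\ 1/2-1/q\}.$$
For $Y=L_q$, $1\le q\le\infty$, and $\alpha>1/2+\theta(q)$, we prove
$$V_\ell=O(\ell^{-\alpha})\quad\Longrightarrow\quad G_\ell=O(\ell^{\theta(q)-\alpha}).\tag{1.1}$$
The statement for $q=\infty$ holds in every normed space. For $1\le q\le2$ and $\alpha>1/2$, we prove
$$V_\ell=O(\ell^{-\alpha})\iff G_\ell=O(\ell^{-\alpha})\iff e_\ell=O(\ell^{-\alpha}).\tag{1.2}$$
In every normed space, for $\alpha>1$, we prove
$$V_\ell=O(\ell^{-\beta})\text{ for all }\beta<\alpha\iff e_\ell=O(\ell^{-\beta})\text{ for all }\beta<\alpha.\tag{1.3}$$
The loss $\theta(q)$ and the thresholds on $\alpha$ cannot be reduced. For $q\ge2$ the same numbers appear in the known Gelfand widths of Sobolev classes [19]. Thus no convex class has a larger loss above the threshold than the Sobolev classes do.

Do variable knots carry more information? In $L_1$ or $L_2$, at rates faster than $\ell^{-1/2}$ by a power, no continuous rule for placing them improves on the rate of well chosen fixed functionals. At the critical rate the answer can be entirely different. On the class of c.d.f.'s with positive densities on $[0,1]$, the $\ell$ quantiles used by Wahba determine the c.d.f. to within $1/(\ell+1)$ in the supremum norm, while $G_\ell$ does not tend to zero.

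These statements concern exact values of the functionals, that is, the part of the error which more data cannot remove. The fixed functionals need not be values of the c.d.f. at equally spaced points, and reconstruction from them may be nonlinear. Discontinuous rules for selecting knots are not covered. A corollary connects (1.2) with sampling. For uniformly bounded convex classes of densities on $[0,1]$ containing a density bounded away from zero, the conditions (1.2) in $L_2$ are equivalent to a minimax integrated mean square error $O(n^{-2\alpha/(2\alpha+1)})$.

The proof starts from Gromov's waist theorem [7], which Klartag [8] has applied to volumes in convex bodies. We deduce from it that each continuous functional removes at most one degree of freedom from a convex set. We then choose a Euclidean structure by an extremal problem. That idea is classical in Banach space theory [14], and a related factorization appears in [5].

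Section 2 contains the definitions and the results we quote. Section 3 contains the lemmas. In Section 4 we prove (1.1)–(1.3), and in Section 5 we show that they are sharp.

## 2. Definitions and Known Results

For a map $\Phi:\mathcal F\to\mathbb R^\ell$, consider
$$\sup\{\|f-f'\|:\ f,f'\in\mathcal F,\ \Phi(f)=\Phi(f')\}.\tag{2.1}$$
Any member of $\mathcal F$ which interpolates the values $\Phi(f)$ has error at most (2.1). No reconstruction has worst case error less than half of (2.1).

Let $V_\ell$ be the infimum of (2.1) over continuous $\Phi$. Let $G_\ell$ be the infimum over maps whose coordinates are bounded linear functionals on $Y$. Let $e_\ell$ be the infimum of the radii for which $2^\ell$ balls cover $\mathcal F$.

We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector. For a bounded nonempty $A\subset\mathbb R^r$, let
$$w(A)=E\sup_{x\in A}\langle g,x\rangle,\qquad
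\delta(A)=E\sup_{x\in A}\big(2\langle g,x\rangle-|x|^2\big)=r-E\,\mathrm{dist}^2(g,A).$$
The width $w$ is translation invariant, and $\delta\le2w$. For a convex cone the formula for $\delta$ gives the statistical dimension [1], and for a subspace it gives the dimension.

Besides Gaussian concentration and the Sudakov–Fernique comparison, we use the following results.

**(A)** (Gromov [7]; see also [8].) Let $\Psi:\mathbb R^r\to\mathbb R^\ell$ be continuous, $1\le\ell\le r$. There is a $y$ such that $\Pr\{\mathrm{dist}(g,\Psi^{-1}(y))\le t\}\ge\Pr\{\chi^2_\ell\le t^2\}$ for all $t>0$.

**(B)** (Pajor and Tomczak-Jaegermann [13].) If $B\subset\mathbb R^M$ is bounded, convex and symmetric, there is a subspace of codimension at most $k$ whose intersection with $B$ has Euclidean radius at most $Cw(B)/\sqrt k$.

**(C)** (Sudakov's inequality and its dual; see [14].) A set $A$ is covered by $\exp(Cw(A)^2/t^2)$ Euclidean balls of radius $t$. For any norm, the Euclidean unit ball is covered by $\exp(C(E\|g\|)^2/t^2)$ balls of radius $t$ in that norm.

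**(D)** (Carl [3].) For a symmetric convex set and $\gamma>0$,
$$\sup_{\ell\ge0}(\ell+1)^\gamma e_\ell\le C_\gamma\sup_{\ell\ge0}(\ell+1)^\gamma G_\ell .$$

**(E)** (Lewis [12].) A subspace of $L_q$, $2<q<\infty$, of dimension at most $r$ carries a Euclidean norm with $\|x\|_q\le|x|_0\le r^{\theta(q)}\|x\|_q$.

**(F)** (The little Grothendieck theorem, in dual form; see [15].) If a Euclidean norm on $\mathbb R^M$ satisfies $\|x\|_1\le|x|_0$, there are $u_i>0$ with $\sum u_i=1$ and $\sum x_i^2/u_i\le2|x|_0^2$ for all $x$.

Below, $C$ and $c$ denote positive constants which may depend on the exponents but never on a dimension.

## 3. Bounds for $\delta(A)$

**Lemma 1.** *Let $A\subset\mathbb R^r$ be compact and convex, and let $\Phi:A\to\mathbb R^\ell$ be continuous. Then some fibre $A'=\Phi^{-1}(y)$ satisfies*
$$\delta(A')\ge\delta(A)-\ell.\tag{3.1}$$

Proof: Let $\Pi$ be the nearest point map onto $A$, and let $\Psi=\Phi\circ\Pi$. By (A) there is a $y$ with $E\,\mathrm{dist}^2(g,\Psi^{-1}(y))\le\ell$. If $\ell>r$, this holds with $y=\Psi(0)$.

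The function $\mathrm{dist}^2(\cdot,A)$ is convex, with gradient $2(z-\Pi z)$ at $z$. Therefore
$$|g-\Pi z|^2=|z-\Pi z|^2+2\langle z-\Pi z,g-z\rangle+|g-z|^2\le\mathrm{dist}^2(g,A)+|g-z|^2 .$$
For $z\in\Psi^{-1}(y)$ we have $\Pi z\in A'$. Minimize over such $z$ and take expectations. ∎

The next lemma puts the assumptions on $V_\ell$ and on $e_\ell$ into a common finite-dimensional form.

**Lemma 2.** *Suppose that $V_\ell=O(\ell^{-\alpha})$ or $e_\ell=O(\ell^{-\alpha})$. After $\mathcal F$ is multiplied by a suitable positive constant, the following holds. Let $U$ be any linear contraction from $Y$ to a normed space $(\mathbb R^M,\|\cdot\|)$, and let $K$ be the closure of $U(\mathcal F-\mathcal F)$. Then $\operatorname{diam}K\le1$. Moreover, for every nonempty convex $A\subset K$, every linear map $T$ into a Euclidean space, and every integer $\ell\ge0$,*
$$\delta(TA)\le C_0\ell+4\sup\{w(TA'):\ A'\subset A,\ \operatorname{diam}A'\le(\ell+1)^{-\alpha}\}.\tag{3.2}$$
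*Here $C_0$ is an absolute constant, and diameters refer to $\|\cdot\|$.*

Proof: Rescale so that $\operatorname{diam}\mathcal F\le1/2$ and the relevant sequence is less than $(\ell+1)^{-\alpha}/4$ for all $\ell\ge1$. For $\ell=0$, take $A'=A$. Let $\ell\ge1$.

i) Suppose the assumption concerns $V_\ell$. Choose a continuous $\Phi$ for which (2.1) is at most $(\ell+1)^{-\alpha}/4$. By monotone convergence we may assume that $A$ is a polytope.

Since $U(\mathcal F-\mathcal F)$ is convex and symmetric, it contains $K/2$. Triangulate $TA$. For each vertex $z$ choose $f_z,f'_z\in\mathcal F$ such that $a_z=2U(f_z-f_z')$ lies in $A$ and $Ta_z=z$. Extend these choices affinely over each simplex.

Apply Lemma 1 to the continuous map $z\mapsto(\Phi(f_z),\Phi(f_z'))$. As $z$ ranges over the resulting fibre, the points $a_z$ form a set $A'\subset A$ of diameter at most $(\ell+1)^{-\alpha}$. Thus $\delta(TA)\le2\ell+2w(TA')$.

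ii) Suppose the assumption concerns $e_\ell$. Intersecting with balls, cover $A$ by at most $4^\ell$ nonempty convex subsets $A_i$ of diameter at most $(\ell+1)^{-\alpha}$. Let $z_i$ be the point of least norm in the closure of $TA_i$, and put
$$S_i(g)=\sup_{x\in TA_i-z_i}\big(2\langle g,x\rangle-|x|^2\big).$$
For $x\in TA_i$ we have $|x|^2\ge|z_i|^2+|x-z_i|^2$. Hence
$$\delta(TA)\le E\max_i\big(2\langle g,z_i\rangle-|z_i|^2\big)+E\max_iS_i .$$
Each term in the first maximum is at most the square of a standard normal variable, so its expectation is at most $C\ell$.

The gradient of $S_i$ is twice the maximizing point $x$. Since $0$ belongs to the closure of $TA_i-z_i$, that point satisfies $|x|^2\le S_i$. Thus $\sqrt{S_i}$ is 1-Lipschitz. Gaussian concentration gives
$$E\max_i S_i\le2\max_i ES_i+C\ell\le4\max_i w(TA_i)+C\ell.\qquad∎$$

The following device is a form of the one used in Pisier's estimate of the $K$-convexity constant [14].

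**Lemma 3.** *Let $B\subset\mathbb R^M$ be compact, convex and symmetric. Let $x=x(g)$ take values in $B$, and let $J=E\,xg^T$. For each integer $d\ge1$ and each $0<\rho\le1$, there is a $y=y(g)$ with values in $B$ such that*
$$y=\kappa\rho Jg+\xi,\qquad E\,\xi g^T=0,\qquad E|\xi|^2\le\rho^{2d+2}E|x|^2,\qquad E|y|^2\le E|x|^2 .$$
*The constant $\kappa\in(0,1]$ depends only on $d$.*

Proof: Fix distinct $\rho_0,\dots,\rho_d\in(0,1)$. Solving a Vandermonde system and normalizing, choose $a_i$ with $\sum|a_i|=1$ such that $\sum a_i\rho_i^k$ equals some $\kappa>0$ for $k=1$ and vanishes for the other $k$ in $\{0,\dots,d\}$. With $g'$ an independent copy of $g$, put
$$y(g)=\sum_ia_i\,E\Big[x\Big(\rho\rho_ig+\sqrt{1-\rho^2\rho_i^2}\,g'\Big)\,\Big|\,g\Big].$$
Then $y\in B$. The Hermite component of $x$ of degree $k$ is multiplied by $\rho^k\sum a_i\rho_i^k$, which has modulus at most $\rho^k$. The component of degree one is $Jg$. The assertions follow by orthogonality. ∎

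The next lemma is the only place where the geometry of $L_q$ enters.

**Lemma 4.** *Let $1\le q\le\infty$, and let $q'$ be the conjugate exponent. Let $|\cdot|_0\ge\|\cdot\|_q$ be a Euclidean norm on $\mathbb R^M$. Let $P:\mathbb R^M\to\mathbb R^r$ be linear and satisfy*
$$|Px|^2\le\int\langle b,x\rangle^2d\mu(b)\tag{3.3}$$
*for a probability measure $\mu$ on $\{\|b\|_{q'}\le1\}$. Then, for $v,R>0$ and $0<\eta<1$,*
$$w\big(P\{x:\|x\|_q\le v,\ |x|_0\le R\}\big)\le C_{q,\eta}\big(r^{\theta(q)}v+v^{1-\eta}R^\eta\big).$$

Proof: By (3.3), $|Px|\le\|x\|_q$. This settles $q=\infty$. Let $p_i$ be the columns of $P$. For $1<q<\infty$ the width is at most
$$vE\|P^Tg\|_{q'}\le Cv\Big(\sum|p_i|^{q'}\Big)^{1/q'}.$$

i) Let $1<q\le2$. By (3.3) and Jensen's inequality, $\sum|p_i|^{q'}\le\int\sum|b_i|^{q'}d\mu\le1$.

ii) Let $2<q<\infty$. Choose $a_i\ge0$ with $\sum a_i^q=1$ and $\sum a_i|p_i|=(\sum|p_i|^{q'})^{1/q'}$. This number equals $\operatorname{tr}(PS)$, where $(Sz)_i=a_i\langle z,p_i\rangle/|p_i|$, with $0/0=0$.

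Give the range of $S$ the Euclidean norm supplied by (E). By (3.3), the restriction of $P$ to this range has Hilbert–Schmidt norm at most 1. The Hilbert–Schmidt norm of $S$ is at most $r^{\theta(q)}(E\|Sg\|_q^2)^{1/2}\le Cr^{\theta(q)}$. Hence $\operatorname{tr}(PS)\le Cr^{\theta(q)}$.

iii) Let $q=1$. Take $u$ from (F), regarded as a probability measure on the indices. The function $i\mapsto x_i/u_i$ has norm at most $v$ in $L_1(u)$ and at most $\sqrt2R$ in $L_2(u)$. Its norm in $L_p(u)$, where $1/p=1-\eta/2$, is therefore at most $v^{1-\eta}(\sqrt2R)^\eta$. By Hölder's inequality,
$$\langle g,Px\rangle\le v^{1-\eta}(\sqrt2R)^\eta\Big(\sum u_i|\langle g,p_i\rangle|^{p'}\Big)^{1/p'} .$$
Since $|p_i|\le1$, the last factor has expectation at most $\sqrt{p'}$. ∎

We now seek coordinates in which $K$ has few degrees of freedom and the Euclidean norm controls $\|\cdot\|$. For an invertible matrix $T$, the control is measured in one of two ways.

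*Case I.* The norm is $\|\cdot\|_q$, $\theta=\theta(q)$, and $\varepsilon(T)=\sup_{|z|=1}\|T^{-1}z\|$.

*Case II.* The norm is arbitrary, $\theta$ is any number greater than $1/2$, and $\varepsilon(T)=E\|T^{-1}g\|$.

**Lemma 5.** *Let $K\subset\mathbb R^M$ be compact, convex and symmetric, and let it satisfy (3.2). In either case, suppose that $\beta=\alpha-\theta+1/2>1$. Then for every $\ell\ge1$ there is an invertible $T$ with*
$$\delta(TK)\le C\ell,\qquad\varepsilon(T)\le C\ell^{-\beta}.\tag{3.4}$$
*The constant does not depend on $M$ or $K$.*

Proof: For $s>0$ put
$$\psi(s)=\inf_T\{\delta(TK)+s\,\varepsilon(T)\}.$$
We show that $\psi(s)^{1+\beta}\le Cs$. Taking $s=\ell^{1+\beta}$ then gives (3.4).

Fix an integer $d$, and put $\eta=1/(d+1)$. Take $d$ so large that
$$\gamma=\alpha-\theta-\tfrac12(1+1/d)^2>0,$$
and, in Case II, also $\theta(1-\eta)\ge1/2$.

*Step 1. The condition for a minimum.* For $\tau>0$, let $T$ minimize $\delta(TK)+s\varepsilon(T)+\tau\operatorname{tr}(TT^T)$. A minimizer exists, because $T$ and $T^{-1}$ are bounded on sublevel sets. Write
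$$\varepsilon=\varepsilon(T),\quad D=\delta(TK)+s\varepsilon,\quad m=s\varepsilon/2,\quad Z=\tau TT^T,\quad\zeta=\operatorname{tr}Z .$$
As $\tau\to0$, the minimum $D+\zeta$ tends to $\psi(s)$. Since $D\ge\psi(s)$, we have $D\to\psi(s)$ and $\zeta\to0$.

Use $Tx$ as the new coordinate of $x$. We keep the names $K$ and $\|\cdot\|$, and denote the dual unit ball by $B_*$. Let $x=x(g)$ be the point of $K$ nearest to $g$. It is the gradient of a convex function and is 1-Lipschitz. Gaussian integration by parts shows that $J=E\,xg^T$ is symmetric, with eigenvalues in $[0,1]$. Since $0\in K$, we have $\langle g-x,x\rangle\ge0$, and so
$$E|x|^2\le\operatorname{tr}J\le\delta(K)\le D.\tag{3.5}$$

Put
$$N=J-E\,xx^T+Z.$$
Replace $T$ by $(I+tH)T$, with $H$ symmetric. The maximizer in the definition of $\delta(K)$ is unique and equals $x(g)$. Hence the first and third terms of the objective together have derivative $2\operatorname{tr}(HN)$ at $t=0$.

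In Case I the right derivative of $\varepsilon$ is the maximum of $-b^THb/\varepsilon$ over those $b\in B_*$ with $|b|=\varepsilon$. The total right derivative is nonnegative for every $H$. By the separation theorem, there is a probability measure $\mu$ on these $b$ with
$$N=\frac m{\varepsilon^2}\int bb^Td\mu(b).\tag{3.6}$$

In Case II let $b(g)\in B_*$ be the gradient of the norm at $g$, which exists almost everywhere. Let $J_*=E\,b(g)g^T$. This is the Gaussian average of the distributional Hessian of the norm, so it is symmetric and nonnegative definite. Its trace is $\varepsilon$. The derivative of $\varepsilon$ is $-\operatorname{tr}(HJ_*)$, and so
$$N=\frac m\varepsilon J_*.\tag{3.7}$$

In both cases $N$ is nonnegative definite with trace $m$. Let $\lambda_1\ge\dots\ge\lambda_M$ be its eigenvalues. In Steps 2 and 3 we fix an $r$ with $r\lambda_r\ge4\zeta$, and write
$$a=r/D,\qquad t=t_r=r\lambda_r/D\le1 .$$

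*Step 2. A lower bound for a width.* By (3.5), fewer than $r/2$ eigenvalues of $J$ exceed $2D/r$. Intersect the span of the remaining eigenvectors of $J$ with the span of the first $r$ eigenvectors of $N$. Let $P$ be the orthogonal projection onto this intersection. Its rank lies between $r/2$ and $r$. Therefore
$$\operatorname{tr}(PJ)\ge r\lambda_r/2-\zeta\ge tD/4,\qquad\|PJ\|_{HS}^2\le4D^2/r .$$
Since $\operatorname{tr}(PJ)\le r$, we also have
$$t\le4a.\tag{3.8}$$

Apply Lemma 3 to $x(g)$ with $\rho=\min\{1,a^{-1/(2d)}\}$. It gives $y(g)\in K$ with
$$E\langle Pg,y\rangle\ge\kappa\rho tD/4,\qquad E|Py|^2\le5\rho^2D^2/r,\qquad E|y|^2\le D.$$
Put
$$\sigma=\frac{\kappa tr}{20\rho D},\qquad h=\frac{\kappa^2t^2r}{320},\qquad R=\frac{2r\sqrt D}h=\frac{640\sqrt D}{\kappa^2t^2}.$$
The variable $2\sigma\langle Pg,y\rangle-\sigma^2|Py|^2$ has expectation at least $4h$. It is at most $|Pg|^2$. By the Cauchy–Schwarz and Chebyshev inequalities, the event $|y|>R$ contributes at most $\sqrt3\,r\sqrt D/R\le h$ to this expectation. Thus the convex set $A=\{z\in K:|z|\le R\}$, which contains $0$, satisfies $\delta(\sigma PA)\ge3h$.

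Apply (3.2) to $A$ and $\sigma P$, with the integer $\lfloor h/C_0\rfloor$. Each set $A'$ which occurs there has a translate contained in
$$Q=\{z:\|z\|\le v,\ |z|\le2R\},\qquad v=(h/C_0)^{-\alpha}.$$
Hence $2h\le4\sigma w(PQ)$, that is,
$$w(PQ)\ge\kappa\rho tD/32.\tag{3.9}$$

*Step 3. An upper bound for the same width.* We claim that
$$w(PQ)\le C\frac{\sqrt r}{t\varepsilon}\Big(r^\theta v+(r^\theta v)^{1-\eta}(\varepsilon R)^\eta\Big).\tag{3.10}$$
Note that $m/\lambda_r\le r/t$.

In Case I, (3.6) gives
$$|Pz|^2\le\frac{z^TNz}{\lambda_r}\le\frac r{t\varepsilon^2}\int\langle b,z\rangle^2d\mu(b).$$
The Euclidean norm $\varepsilon|\cdot|$ dominates $\|\cdot\|$. So (3.10) follows from Lemma 4, since $t\le1\le r^\theta$.

In Case II, (3.7) gives $|Pz|\le|Nz|/\lambda_r\le r|J_*z|/(t\varepsilon)$. By the Sudakov–Fernique comparison,
$$w(PQ)\le\frac r{t\varepsilon}\,w(J_*Q).$$
Every $b\in B_*$ has $|b|\le2\varepsilon$, because $E|\langle b,g\rangle|\le\varepsilon$. Lemma 3, applied to $b(g)$ with a parameter $\rho'$, therefore yields
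$$\kappa\rho'\,w(J_*Q)\le v+4\varepsilon R\,(\rho')^{d+1}.$$
Taking $\rho'=\min\{1,(v/(\varepsilon R))^\eta\}$ gives $w(J_*Q)\le C(v+v^{1-\eta}(\varepsilon R)^\eta)$. Since $\sqrt r\le r^{\theta(1-\eta)}$, this proves (3.10).

*Step 4. Summation of the eigenvalues.* Let $X=\varepsilon\sqrt D/(t^2r^\theta v)$ and $a_+=\max\{a,1\}$. Combining (3.9) and (3.10),
$$X\le C\frac{\sqrt a}{\rho t^4}(1+X^\eta)\le C\,a_+^{(1+1/d)/2}\,t^{-4}(1+X^\eta).$$
Since $1/(1-\eta)=1+1/d\le2$, it follows that
$$X\le C\,a_+^{(1+1/d)^2/2}\,t^{-8}.$$
On the other hand, the definitions of $v$ and $h$ give
$$X=c\,\Omega\,a^{\alpha-\theta}t^{2\alpha-2},\qquad\text{where }\Omega=\varepsilon D^\beta .$$
Using (3.8) when $a<1$, we obtain in all cases
$$t^{3\alpha+6}\le C\,\Omega^{-1}a_+^{-\gamma}.$$

Let $\nu=1/(6\alpha+12)$. We have $t\le\sqrt{4at}$ for $a<1$, and $t\le\sqrt t$ for $a\ge1$. Hence
$$t_r\le C\,\Omega^{-\nu}\min\{(r/D)^{1/2},(r/D)^{-\gamma\nu}\}.$$
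Divide by $r$ and sum over $r$. The series is bounded independently of $D$. The eigenvalues excluded in Step 1 total at most $4M\zeta$. Thus
$$\frac mD\le C\,\Omega^{-\nu}+\frac{4M\zeta}D,\qquad\text{with}\quad\Omega=2\,\frac mD\,\frac{D^{1+\beta}}s.\tag{3.11}$$

*Step 5. Doubling $s$.* Define $\omega>0$ by $1+2\omega=2^{1/(1+\beta)}$, and put $\phi(s)=\psi(s)^{1+\beta}/s$. Choose $C_1$ so that $C(2\omega C_1)^{-\nu}\le\omega/2$, with $C$ as in (3.11).

Suppose that $\phi(s)>C_1$. For small $\tau$, the inequality $m/D>\omega$ would contradict (3.11). Therefore
$$\psi(2s)\le D+2m\le(1+2\omega)D.$$
Letting $\tau\to0$ gives $\phi(2s)\le\phi(s)$.

For every $s$ we have $\psi(2s)\le2\psi(s)$, so $\phi(2s)\le2^\beta\phi(s)$. Finally, the choice $T=\sqrt s\,I$ shows that $\psi(s)=O(\sqrt s)$ as $s\to0$, for fixed $K$. Since $\beta>1$, $\phi(s)\to0$ as $s\to0$. Starting from $2^{-j}s$ with $j$ large and doubling $j$ times, we conclude that $\phi(s)\le2^\beta C_1$. ∎

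## 4. Bounds for $G_\ell$, $e_\ell$ and $V_\ell$

Two observations are needed before the main theorems.

First, given a finite set in $L_q$ and $\xi>0$, there is a linear contraction $U$ into some $(\mathbb R^M,\|\cdot\|_q)$ such that
$$\|Uy\|_q\ge\|y\|-\xi\tag{4.1}$$
on that set. For $q<\infty$, use suitably scaled averages over finitely many disjoint sets. For $q=\infty$, use finitely many norming functionals; this works in any normed space.

Consequently, a covering bound for the sets $K$ of Lemma 2 which is uniform in $U$ bounds the size of separated subsets of $\mathcal F$. It therefore holds for $\mathcal F$, with the radius multiplied by a constant. Once $\mathcal F$ is known to be totally bounded, (4.1) can be arranged on all of $\mathcal F-\mathcal F$.

Second, suppose that $\delta(K)\le D$, where $D\ge1$. The set $B=\{x\in K:|x|\le\sqrt D\}$ satisfies $2w(B)-D\le\delta(K)$, so
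$$w(B)\le D.\tag{4.2}$$
By (B), there is a linear map $L$ into $\mathbb R^k$, with $k\le CD$, such that $B\cap\ker L$ has radius at most $\sqrt D/2$. By convexity,
$$|x|\le\sqrt D\quad\text{for all }x\in K\cap\ker L.\tag{4.3}$$

**Theorem 1.** *Let $\mathcal F$ be a bounded convex subset of $L_q$, $1\le q\le\infty$, and let $\alpha>1/2+\theta(q)$. If $V_\ell=O(\ell^{-\alpha})$ or $e_\ell=O(\ell^{-\alpha})$, then*
$$G_\ell=O(\ell^{\theta(q)-\alpha}).$$
*The assertion for $q=\infty$ holds in every normed space. For $q\le2$, the three conditions in (1.2) are equivalent.*

Proof: Combine Lemma 2, Case I of Lemma 5, and (4.3) in the coordinates given by $T$. We obtain at most $C\ell$ linear functionals such that, on their common kernel, every $x\in K$ satisfies
$$\|x\|_q\le C\ell^{1/2-\beta}=C\ell^{\theta(q)-\alpha}.$$
The bound is uniform in $U$. By (D) and the first observation, $e_\ell=O(\ell^{\theta(q)-\alpha})$ for $\mathcal F$. In particular, $\mathcal F$ is totally bounded.

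Now choose $U$ satisfying (4.1) on $\mathcal F-\mathcal F$ with $\xi=\ell^{-\alpha}$, and compose the functionals with $U$. This proves the bound on $G_\ell$. For $q\le2$, the equivalence follows from these two bounds and $V_\ell\le G_\ell$. ∎

**Theorem 2.** *Let $\mathcal F$ be a bounded convex subset of a normed space, and let $\alpha>1$. If one of $V_\ell$ and $e_\ell$ is $O(\ell^{-\alpha})$, then the other is $O(\ell^{-\beta})$ for every $\beta<\alpha$.*

Proof: Fix $1<\beta<\alpha$ and $\ell\ge2$. Apply Lemma 2, and then Case II of Lemma 5 with $\theta=\alpha-\beta+1/2$. In the coordinates given by $T$,
$$\delta(K)\le D=C\ell,\qquad\varepsilon=E\|g\|\le C\ell^{-\beta}.$$
Take $L$ as in (4.3).

i) We first cover $K$. Choose $x_1,\dots,x_j\in K$, with $j\le k$, whose images form a basis of the span of $LK$ with maximal absolute determinant. By Cramer's rule, for each $x\in K$ there are coefficients $|c_i|\le1$ such that
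$$x-\sum c_ix_i\in(k+1)(K\cap\ker L).$$
Round each $c_i$ to the nearest multiple $\hat c_i$ of $\ell^{-\beta}/k$. Put $\tilde x=x-\sum(c_i-\hat c_i)x_i$. Then
$$\tilde x\in2K,\qquad\|x-\tilde x\|\le\ell^{-\beta},\qquad\Big|\tilde x-\sum\hat c_ix_i\Big|\le(k+1)\sqrt D .$$
Thus the points $\tilde x$ lie in $\exp(C\ell\log\ell)$ subsets of $2K$, each of Euclidean diameter at most $C\ell^{3/2}$.

For $\Delta\ge4\sqrt D$, a subset of $2K$ of Euclidean diameter at most $\Delta$ has a translate in $(\Delta/\sqrt D)B$. By (4.2) and (C), it splits into $\exp(CD)$ sets of diameter at most $\Delta/2$. After $O(\log\ell)$ splittings, all diameters are at most $4\sqrt D$. By the second part of (C), each resulting set is covered by $\exp(CD)$ balls of radius $\varepsilon$ in $\|\cdot\|$.

Hence $K$ is covered by $\exp(C\ell\log\ell)$ balls of radius $C\ell^{-\beta}$, and so is $\mathcal F$. Since $\beta<\alpha$ was arbitrary, the assertion about $e_\ell$ follows.

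ii) We next construct a continuous summary. The class is totally bounded, so we may take $U$ to satisfy (4.1) on $\mathcal F-\mathcal F$ with $\xi=\ell^{-\beta}$. Let $\mathcal C$ be the closure of $U\mathcal F$, so that $K=\mathcal C-\mathcal C$.

Let $\pi(y)$ minimize $\Lambda|Lx-y|^2+|x|^2$ over $x\in\mathcal C$. The minimizer is unique and continuous in $y$. As $\Lambda\to\infty$, $L\pi(Lf)-Lf\to0$ uniformly for $f\in\mathcal C$. By (4.3) and compactness, we can fix $\Lambda$ so that the residual
$$z(f)=f-\pi(Lf)$$
satisfies $|z(f)|\le2\sqrt D$ on $\mathcal C$.

The dual ball $B_*$ has width $\varepsilon$. By (B) and the Hahn–Banach theorem, there is a subspace $W$ of dimension at most $\ell$ with
$$\inf_{p\in W}\|z-p\|=\sup_{b\in B_*\cap W^\perp}\langle b,z\rangle\le C\varepsilon|z|/\sqrt\ell .$$
Let $p(f)$ minimize $\|z(f)-p\|+\tau|p|^2$ over $W$. It is continuous in $f$. For small $\tau>0$, we have $\|z(f)-p(f)\|\le C\varepsilon$ on $\mathcal C$.

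The continuous map $f\mapsto(Lf,p(f))$ has at most $C\ell$ coordinates. It determines $\pi(Lf)+p(f)$, which is within $C\varepsilon$ of $f$. Composing this map with $U$ proves $V_\ell=O(\ell^{-\beta})$. ∎

Theorem 1 has the following consequence for estimation from a sample of size $n$.

**Corollary.** *Let $\mathcal F$ be a convex, uniformly bounded class of densities on $[0,1]$ which contains a density $f_0\ge\lambda>0$. Let $Y=L_2$ and $\alpha>1/2$. Then each condition in (1.2) is equivalent to*
$$\inf_{\hat f_n}\sup_{f\in\mathcal F}E\int(\hat f_n-f)^2=O\big(n^{-2\alpha/(2\alpha+1)}\big).\tag{4.4}$$

Proof: By Theorem 1, it suffices to relate (4.4) to $e_\ell$. This part is classical [2], [21], and we recall the argument.

Suppose that $e_\ell=O(\ell^{-\alpha})$. Minimize $\int h^2-2n^{-1}\sum h(X_i)$ over an $O(\ell^{-\alpha})$-net of $2^\ell$ members of $\mathcal F$. Bernstein's inequality bounds the risk by $O(\ell^{-2\alpha}+\ell/n)$. Take $\ell$ of order $n^{1/(2\alpha+1)}$.

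Conversely, let $f_1,\dots,f_k\in\mathcal F$ be $\epsilon/2$-separated points in a ball of radius $\epsilon$. The densities $(f_j+f_0)/2$ belong to $\mathcal F$ and are $\epsilon/4$-separated. Their Kullback–Leibler divergences are at most $2\epsilon^2/\lambda$. By Fano's inequality, the minimax risk is at least $\epsilon^2/128$ if $\log k\ge4n\epsilon^2/\lambda+2\log2$.

Under (4.4), the risk is below $\epsilon^2/128$ for some $n=O(\epsilon^{-2-1/\alpha})$. Hence $\log k=O(\epsilon^{-1/\alpha})$. Summing over the scales $\epsilon,2\epsilon,4\epsilon,\dots$ bounds the $\epsilon$-entropy of $\mathcal F$ by $O(\epsilon^{-1/\alpha})$. ∎

## 5. Sharpness of the Bounds

The examples below rest on thresholding, as in the classical computation of the nonlinear widths of finite-dimensional balls [17].

**Theorem 3.** *There are bounded convex classes of densities in $L_q[0,1]$ with the following properties.*

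*i) For $2<q\le\infty$ and any $\alpha>1/2+\theta(q)$, one has $V_\ell=O(\ell^{-\alpha})$ and $G_\ell\ge c\,\ell^{\theta(q)-\alpha}$.*

*ii) For $1\le q\le\infty$, one has $V_\ell=O(\ell^{-1/2-\theta(q)})$, while neither $G_\ell$ nor $e_\ell$ tends to zero.*

Proof: For $q>2$, take disjoint intervals $I_i\subset[0,1/2]$ of length $4^{-i}$, $i\ge1$. For a sequence $x$ with $0\le x_i\le1$, let $f_x$ equal $x_i4^{i/q}$ on $I_i$, and zero on the rest of $[0,1/2]$. On $(1/2,1]$, let it equal the constant which makes it a density. Then
$$\|x-x'\|_q\le\|f_x-f_{x'}\|_q\le3\|x-x'\|_q .$$

We use one fact in both parts. By the Vandermonde determinant, a sequence $y$ with at most $\ell$ nonzero entries is determined by the $2\ell$ numbers $\sum_iy_i2^{-ij}$, $1\le j\le2\ell$. These numbers are continuous in the supremum norm of $y$.

i) Let $\sigma_i=i^{\theta(q)-\alpha}$. Take all $f_x$ with $x\ge0$ and $\sum(x_i/\sigma_i)^2\le1$. Record $x_1,\dots,x_\ell$, and encode the sequence
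$$y_i=(x_i-\sigma_\ell/\sqrt\ell)_+,\qquad i>\ell .$$
It has at most $\ell$ nonzero entries. The unrecorded remainder has 2-norm at most $\sigma_\ell$ and supremum norm at most $\sigma_\ell/\sqrt\ell$. Its $q$-norm is thus at most $\sigma_\ell\ell^{-\theta(q)}=\ell^{-\alpha}$. Hence $V_{3\ell}=O(\ell^{-\alpha})$.

The common kernel of $\ell$ linear functionals on $\mathbb R^{2\ell}$ has an orthogonal projection of trace at least $\ell$. It therefore contains a Euclidean unit vector $z$ with $\|z\|_\infty\ge1/\sqrt2$. The positive and negative parts of $\sigma_{2\ell}z$ define members of the class. So $G_\ell\ge\sigma_{2\ell}/\sqrt2$.

ii) Take all $f_x$ with $x\ge0$ and $\sum x_i\le1$. For $q\le2$, define instead $f_x=1+\sum x_ir_i$, where the $r_i$ are the Rademacher functions. In that case
$$\|x-x'\|_\infty\le\|f_x-f_{x'}\|_q\le\|x-x'\|_2 .$$
Encode $y_i=(x_i-1/\ell)_+$. The remainder has 1-norm at most 1 and supremum norm at most $1/\ell$. This gives $V_{2\ell}=O(\ell^{-1/2-\theta(q)})$.

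The densities $f_1,f_2,\dots$ corresponding to the coordinate vectors are at mutual distance at least 1. Thus $e_\ell\ge1/2$.

Let $L$ be any bounded linear map into $\mathbb R^\ell$. The sequence $Lf_i$ is bounded, and $L(\mathcal F-\mathcal F)$ is a neighborhood of zero in its span. So for each $\xi>0$ there are $i\ne j$ and $h\in\mathcal F-\mathcal F$ with $L(f_i-f_j)=\xi Lh$. Then $(f_i-f_j-\xi h)/(1+\xi)$ belongs to $(\mathcal F-\mathcal F)\cap\ker L$. Letting $\xi\to0$ gives $G_\ell\ge1$. ∎

The last argument shows that $G_\ell$ does not tend to zero on any bounded convex class which is not totally bounded. This covers the class of c.d.f.'s mentioned in Section 1.

Two questions remain. We do not know whether Theorem 2 holds with $\beta=\alpha$ in every norm. We also do not know whether, in $L_q$ with $2<q<\infty$, it extends to $1-1/q<\alpha\le1$.

## REFERENCES

[1] Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. Inf. Inference 3, 224-294.

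[2] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrsch. Verw. Gebiete 65, 181-237.

[3] Carl, B. (1981). Entropy numbers, s-numbers, and eigenvalue problems. J. Funct. Anal. 41, 290-306.

[4] Cohen, A., DeVore, R., Petrova, G. and Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. Found. Comput. Math. 22, 607-648.

[5] Dadush, D., Nikolov, A., Talwar, K. and Tomczak-Jaegermann, N. (2018). Balancing vectors in any norm. Proc. 59th IEEE Symposium on Foundations of Computer Science.

[6] DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. Manuscripta Math. 63, 469-478.

[7] Gromov, M. (2003). Isoperimetry of waists and concentration of maps. Geom. Funct. Anal. 13, 178-215.

[8] Klartag, B. (2017). Convex geometry and waist inequalities. Geom. Funct. Anal. 27, 130-164.

[9] Krieg, D., Novak, E. and Ullrich, M. (2025). On the power of adaption and randomization. Forum Math. Sigma 13, e152.

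[10] Krieg, D., Novak, E. and Ullrich, M. (2026). On the power of adaption and randomization 2: Non-symmetric convex sets. arXiv:2610.33733.

[11] Krieg, D., Novak, E. and Ullrich, M. (2024). How many continuous measurements are needed to learn a vector? arXiv:2412.06468.

[12] Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. Studia Math. 63, 207-212.

[13] Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. Proc. Amer. Math. Soc. 97, 637-642.

[14] Pisier, G. (1989). The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press.

[15] Pisier, G. (2012). Grothendieck's theorem, past and present. Bull. Amer. Math. Soc. 49, 237-323.

[16] Siegel, J. W. (2024). Sharp lower bounds on the manifold widths of Sobolev and Besov spaces. J. Complexity 85.

[17] Stesin, M. I. (1975). Aleksandrov diameters of finite-dimensional sets and classes of smooth functions. Dokl. Akad. Nauk SSSR 220, 1278-1281.

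[18] Ullrich, M. (2026). On bounds between all s-numbers and widths of convex sets. arXiv:2608.05024.

[19] Vybíral, J. (2008). Widths of embeddings in function spaces. J. Complexity 24, 545-570.

[20] Wahba, G. (1973). Interpolating spline methods for density estimation II. Variable knots. University of Wisconsin, Madison, Statistics Department Technical Report #337.

[21] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. Ann. Statist. 27, 1564-1599.
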